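# RenewalFlow: A Source Dichotomy for Sampling Flow-Matching Models under Hard Coordinate Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free methods can make a pretrained flow-matching model obey hard constraints, but in general they do not sample the data distribution conditioned on those constraints. We show that the source distribution decides whether this defect can be repaired. We consider independent couplings, sources with i.i.d. log-concave coordinates, arbitrary data on a finite grid in $d$ dimensions, and coordinatewise upper bounds chosen at inference time. The model is accessed through its posterior mean, which is assumed uniformly accurate. In this setting, conditional sampling takes polynomially many queries on every fixed grid if and only if the source density is nonincreasing on its support. For such sources, including the uniform, exponential and half-normal laws, an algorithm based on renewal processes always returns a feasible sample. It reaches total variation error $\varepsilon$ with $\widetilde O(d^3/\varepsilon)$ queries of inverse-polynomial accuracy, however rare the feasible set is. For every other log-concave source, including the Gaussian, and every sufficiently large grid, any algorithm needs $e^{\Omega(d)}$ queries in the worst case, even at accuracy $e^{-\Omega(d)}$. For the exponential source and an exact model, we also prove that clipping the model's input gives a well-posed ODE that samples the conditional law of any compactly supported distribution.

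**Index Terms:** Flow matching, constrained sampling, training-free guidance, source distribution, query complexity, renewal theory.

## I. Introduction

A flow-matching model [2] transports a simple source distribution to a data distribution. Once trained, it is often asked to respect limits that were unknown during training, such as actuator limits for a robot or state bounds for a controlled PDE. HardFlow, by Li, Alim and Azizan [1], enforces such limits by optimizing the predicted terminal sample at each step. Its stated goals include exact feasibility and closeness to the pretrained distribution. Its analysis proves feasibility and bounds a control objective, but does not identify the distribution of the output.

Among feasible distributions, the closest to the data in relative entropy is the conditional law. The natural question is therefore whether any efficient training-free method can sample that law. Existing hardness results suggest that the answer is no [7], [8], [9].

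Those results concern Gaussian noise. The formulation in [1] deliberately allows other sources, because it uses only the posterior mean, which every affine flow provides. We show that the answer changes within this wider class, and we locate the change exactly for i.i.d. log-concave sources and coordinate bounds. For example, a Gaussian source truncated to $[0,\infty)$ admits a polynomial sampler for all data on any fixed grid. The same source truncated to $[-0.01,\infty)$ does not.

Our contributions are the following. All of them assume an independent coupling.

- We give an algorithm, RenewalFlow, for any i.i.d. source whose density is bounded and nonincreasing on a half-line and has finite mean. It imposes upper bounds on all coordinates of an arbitrary distribution on $\{0,\dots,q\}^d$. It uses $\mathrm{poly}(d,q,1/\varepsilon)$ queries, and for fixed $q$ it tolerates inverse-polynomial uniform error in the model (Theorem 1).
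- We prove an exponential query lower bound for every other i.i.d. log-concave source, once $q$ exceeds a constant depending on the source. It holds for all adaptive algorithms and for exponentially small model error (Theorem 2). Together the two theorems give a dichotomy (Corollary 1).
- For exact models with Gaussian and exponential source coordinates, we impose a linear cost on the former and hard bounds on the latter exactly, with one model evaluation per velocity. Here the data may be any compactly supported distribution (Theorem 3).

## II. Related Work

**Constrained sampling.** Projection methods correct the intermediate state [4]. Other methods correct the predicted sample [1], [5], or solve a terminally constrained control problem [1], [6]. They handle more general constraints than ours, but do not give a polynomial guarantee for the conditional law of arbitrary data.

**Complexity of conditioning.** For Gaussian noise, posterior sampling is hard under cryptographic or complexity assumptions [7], [8], [9]. Efficient algorithms exist for structured priors, such as locally log-concave [10] or sparse [11] ones. For arbitrary bounded data, Moitra, Risteski and Rohatgi [9] handle linear rewards and convex quadratic rewards of fixed rank. The Gaussian shift in Theorem 3 is their observation.

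Xun and Price [12] prove a $\widetilde\Omega(\sqrt d)$ query lower bound for unconditional sampling. They use a random codebook that is invisible outside a narrow range of noise levels. We borrow that device. The new ingredient is a background distribution that hides the remaining range while carrying almost no conditional mass.

**Non-Gaussian sources.** Feng et al. [3] derive guidance for general sources, including an asymptotically exact Monte Carlo scheme whose variance limits it to low dimensions. Zhou et al. [13] analyze unconditional sampling from non-Gaussian sources. Masked models can fix coordinates directly because they are trained to output conditional marginals [14]. We know of no earlier classification of additive sources by the cost of conditioning.

**Tools.** We use classical renewal theory [16]. Replacing a process by a Markov process with the same marginals is the principle behind flow and generator matching [2], [15]. Our uniqueness proof for a discontinuous ODE adapts Bressan's transversality idea [19].

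## III. Background

Let $X\sim p$ be the data. Let $Z\in\mathbb R^d$ be independent of $X$, with i.i.d. coordinates of density $\rho$. We take densities to be right-continuous. An affine flow uses the path $X_t=\alpha_tX+\beta_tZ$, where $s=\alpha_t/\beta_t$ increases from $0$ to $\infty$ with positive derivative. In the variable $y=x/\alpha_t$, the posterior mean of $X$ is

$$
\mathcal M_s(y)=\frac{\int x\,k_{s,y}(x)\,p(dx)}{\int k_{s,y}(x)\,p(dx)},\qquad k_{s,y}(x)=\prod_{j=1}^d\rho\big(s(y_j-x_j)\big). \tag{1}
$$

The velocity is $v_t(x)=\dot\alpha_t\mathcal M_s(y)+\dot\beta_t\big(x-\alpha_t\mathcal M_s(y)\big)/\beta_t$. Evaluating the velocity is therefore equivalent to evaluating $\mathcal M_s$ [1], [3].

An *$\eta$-accurate model* answers a query $(s,y)$ with a vector within $\eta$ of $\mathcal M_s(y)$ in the maximum norm. If the denominator in (1) is zero, the answer is arbitrary.

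We call $\rho$ *monotone* if it is bounded and, after a translation, it vanishes on $(-\infty,0)$ and is nonincreasing on $[0,\infty)$. A translation only shifts the query point, so we assume it has been made.

## IV. Problem Formulation

Write $Q=\{0,\dots,q\}$ with $q\ge1$. Inequalities between vectors are coordinatewise.

**Problem 1 (Sampling under hard bounds).** Let $p$ be an unknown distribution on $Q^d$. We are given $\varepsilon\in(0,1/2)$, an $\eta$-accurate model of $p$, and $b\in Q^d$ such that $S=\{x:x\le b\}$ has $p(S)>0$. Output a point of $S$ whose law is within $\varepsilon$ of $\pi=p(\cdot\mid S)$ in total variation.

Taking $b_j=q$ leaves coordinate $j$ free. We assume no structure on $p$ and no lower bound on $p(S)$.

We call $\rho$ *tractable* if for every $q$ there are an algorithm and a polynomial $P$ that solve Problem 1 with at most $P(d/\varepsilon)$ queries whenever $\eta\le1/P(d/\varepsilon)$.

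**Remark 1.** Coordinate bounds express other constraints if features are appended before training. A model of $(X,h(X))$ handles $h(x)\le b$ for every later choice of $b$, and $h$ need not be convex. The feature $h(x)=-x$ gives two-sided boxes. Negative distances from waypoints to fixed landmarks give disc obstacles whose radii are chosen at inference time. Theorem 1 requires grid-valued features, while Theorem 3 allows any bounded measurable ones.

## V. Algorithm Design

Throughout this section $\rho$ is monotone. We construct a noisy observation of $X\sim\pi$ whose posterior is one that the unconstrained model already represents. We then simulate this observation as its noise decreases.

### A. A renewal observation

Put $a(z)=\rho(z)/\rho(0)$. By monotonicity there is a positive random variable $G$ with $\Pr(G>z)=a(z)$ for $z\ge0$. Consider a renewal process with an epoch at $0$ and independent gaps distributed as $G$. Its renewal measure $U(I)$ is the expected number of epochs in $I$.

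Draw $X\sim\pi$. Independently for each $j$, draw $B_j$ uniformly from $(b_j,b_j+1)$ and draw one renewal process. Define

$$
T_j(s)=\text{the last epoch in }[0,\,s(B_j-X_j)],\qquad y_j(s)=B_j-T_j(s)/s. \tag{2}
$$

**Lemma 1.** *Given $(B,T(s))$, the law of $X$ is proportional to $k_{s,y(s)}(x)\,p(x)$.*

The right side involves $p$, although $X$ was drawn from $\pi$. For small $s$ we have $T(s)=0$ with high probability, so the initial state is easy to sample. For large $s$ we have $\lfloor y(s)\rfloor=X$ with high probability.

### B. Advancing the state

Let $s<s'$. Given the state at level $s$ and the value $X_j=x$, the epoch $T_j$ changes by level $s'$ with probability

$$
h_j(x)=1-\frac{a\big(s'(B_j-x)-T_j\big)}{a\big(s(B_j-x)-T_j\big)}. \tag{3}
$$

We set $h_j(x)=0$ if the denominator vanishes. When $T_j$ changes, its new value is simulated as follows. Draw the next gap conditioned to end in $(s(B_j-x),\,s'(B_j-x)]$, continue with fresh gaps, and keep the last epoch in that interval.

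Two coordinates rarely change in the same short step. It therefore suffices to know the posterior marginals $r_j$ of the individual coordinates.

### C. Recovering marginals from means

The model returns means, so the marginals must be reconstructed. Write $y_j=\ell+u$ with $\ell$ an integer and $u\in[0,1)$, and put $a_i=a(s(u+i))$. For $n=0,\dots,\ell$, query the model with $y_j$ replaced by $n+u$. Let $\widehat m_n$ be coordinate $j$ of the answer. Solve this linear program over probability vectors $\nu$ on $Q$:

$$
\max_\nu\ \sum_{x\le\ell}a_{\ell-x}\nu(x)\qquad\text{s.t.}\quad\Big|\sum_{x\le n}(x-\widehat m_n)\,a_{n-x}\nu(x)\Big|\le\eta,\quad n=0,\dots,\ell. \tag{4}
$$

Let $\widehat r_j$ be the probability vector proportional to $a_{\ell-x}\nu(x)\mathbf 1\{x\le\ell\}$. If the program is infeasible or has value zero, set $\widehat r_j=0$.

> **Algorithm 1: RenewalFlow**
>
> **Input:** source $\rho$, bounds $b$, an $\eta$-accurate model, and levels $0<s_1<\dots<s_N$.
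>
> 1. Draw each $B_j$ uniformly from $(b_j,b_j+1)$ and set $T=0$.
> 2. For $i=1,\dots,N-1$, with $s=s_i$ and $s'=s_{i+1}$:
>    - Set $y=B-T/s$ and compute every $\widehat r_j$ from (4).
>    - Set $\lambda_{j,x}=\widehat r_j(x)h_j(x)$ and $\Lambda=\sum_{j,x}\lambda_{j,x}$.
>    - Select the pair $(j,x)$ with probability $\lambda_{j,x}/\max(1,\Lambda)$. Select nothing with the remaining probability.
>    - If $(j,x)$ was selected, update $T_j$ as in Section V-B.
>
> **Output:** $\lfloor B-T/s_N\rfloor$.

**Proposition 1.** *The output of Algorithm 1 lies in $Q^d\cap S$, whatever the model answers.*

## VI. Theoretical Analysis

All proofs are in the Appendix. We first bound the cost and error of the algorithm.

**Theorem 1.** *Let $\rho$ be monotone with finite mean. There are $A=A(q)$ and $c=c(\rho,q)>0$ such that, for $\eta\le c\,(\varepsilon/d)^A$ and suitable levels, Algorithm 1 solves Problem 1 for every $p$ and $b$. It makes*

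$$
O\big(d^3q^5\bar s^{\,2}/\varepsilon\big)
$$

*queries, where $\bar s=O(d/\varepsilon)$ in general and $\bar s=O(\log(d/\varepsilon))$ if $\rho$ is log-concave. The implied constants depend only on $\rho$.*

With an exact model, the cost is thus polynomial in the grid size as well. The next result shows that no log-concave source outside this class is tractable.

**Theorem 2.** *Let $\rho$ be log-concave and not monotone. There is $q_0(\rho)$ such that for every $q\ge q_0$ some $c>0$ has the following property for all large $d$. Let $b=(q-1,\dots,q-1)$. For every randomized adaptive algorithm making at most $e^{cd}$ queries, there are a distribution $p$ on $Q^d$, an $e^{-cd}$-accurate model of $p$, and a set $\mathcal C\subset S$ such that:*

1. *$\pi(\mathcal C)\ge1-e^{-cd}$;*
2. *with probability at least $1-2e^{-cd}$, the output differs from every point of $\mathcal C$ by at least $1/2$ in at least half of its coordinates.*

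*In particular, the total variation error is at least $1-3e^{-cd}$.*

The algorithm may use unlimited computation and may query any point at any noise level.

**Corollary 1 (Source dichotomy).** *A log-concave density is tractable if and only if it is monotone. It is tractable both for upper bounds and for lower bounds if and only if it is uniform on an interval.*

| Source coordinates | Worst-case queries on a large fixed grid |
|---|---|
| Uniform, exponential, half-normal | $\widetilde O(d^3/\varepsilon)$ |
| Gaussian, Laplace, logistic, Gumbel | $e^{\Omega(d)}$ |
| Gamma with shape greater than $1$ | $e^{\Omega(d)}$ |
| Standard Gaussian truncated to $[-z,\infty)$, $z>0$ | $e^{\Omega(d)}$ |

**Remark 2.** A sharp edge in the source is not enough, as the last row shows. What Algorithm 1 uses is the identity

$$
\int a(L-\tau)\,U(d\tau)=\mathbf 1\{L\ge0\}.
$$

It writes the constraint as a nonnegative mixture of the model's likelihoods at every noise level.

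For the exponential source, neither the grid nor the linear program is needed. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^m$, where $n=0$ is allowed, and let $\wedge$ denote the coordinatewise minimum.

**Theorem 3.** *Let the source have $n$ standard Gaussian and $m$ standard exponential coordinates, all independent, and let $\alpha_t=t$, $\beta_t=1-t$. Let $p$ be compactly supported, with exact posterior mean $\mathcal M$. For $g\in\mathbb R^n$ and $b$ with $p(x''\le b)>0$, put*

$$
\pi(dx)\propto e^{-g\cdot x'}\,\mathbf 1\{x''\le b\}\,p(dx).
$$

*(a) The posterior mean of $\pi$ is*

$$
\mathcal M^\pi_s(y)=\mathcal M_s\big(y'-g/s^2,\ y''\wedge b\big). \tag{5}
$$

*Set $\mathcal M^\pi_s(y)=y$ where (5) is undefined. For almost every source sample $x_0$, the ODE*

$$
\dot x_t=\frac{\mathcal M^\pi_{t/(1-t)}(x_t/t)-x_t}{1-t}
$$

*has a unique absolutely continuous solution on $[0,1]$. Its endpoint has law $\pi$.*

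*(b) Conversely, consider an i.i.d. log-concave source in dimension $d\ge2$. Suppose that for every $s$, $y$ and $S=\{x_1\le b_1\}$ there is a query $(\tilde s,\tilde y)$ with $\mathcal M^{p(\cdot\mid S)}_s(y)=\mathcal M_{\tilde s}(\tilde y)$ for all finitely supported $p$ for which the left side is defined. Then $\rho$ is a translated exponential density.*

**Remark 3.** For some random constraints, the error at the clipped input equals the ordinary regression error. Take $n=0$ and suppose the data coordinates have constant sum, as they do for $(X,-X)$. Then $\mathcal M_s$ does not depend on $s$.

Let $E,E'$ be independent standard exponential vectors, let $r>0$, and draw $b=X+E'/r$ with $X\sim p$. Given $b$, the law of $X$ is $\pi$, so $Y=X+E/s$ has the law of the steered state at level $s$. Its clipped version is $Y\wedge b=X+(E/s)\wedge(E'/r)$, which has the training distribution at level $s+r$. Hence any estimator $\widehat{\mathcal M}$ satisfies

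$$
\mathbb E\big\|\widehat{\mathcal M}_{s+r}(Y\wedge b)-\mathcal M^\pi_s(Y)\big\|^2=\mathbb E\big\|(\widehat{\mathcal M}_{s+r}-\mathcal M_{s+r})\big(X+E/(s+r)\big)\big\|^2 .
$$

No factor $1/p(S)$ appears.

## VII. Limitations and Future Work

First, Theorems 1 and 2 count queries to a model with uniformly small error. This assumption strengthens the lower bound but restricts the upper bound, because Algorithm 1 queries points that are atypical during training. We do not show that the posterior mean of a monotone source is easy to learn, and for some data it may be much harder to compute than the Gaussian one. We report no experiments.

Second, the accuracy exponent $A(q)$ is not explicit. We do not know whether accuracy polynomial in $1/q$ suffices for every monotone source.

Third, the dichotomy concerns bounds in the coordinates in which noise is added. Re-encoding the data changes the problem. Dependent couplings and sources that are not i.i.d. log-concave remain unclassified.

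## VIII. Conclusion

For grid data, coordinate bounds and i.i.d. log-concave sources, one property of the source determines the worst-case cost of training-free conditioning. A monotone density admits a polynomial sampler for every data distribution, and every other density requires exponentially many queries. The choice of source before training can therefore matter more than the choice of steering method afterwards.

## Appendix: Proofs for Theoretical Results

### A. Proofs of Lemma 1 and Proposition 1

An epoch $\tau\le L$ is the last one in $[0,L]$ exactly when the next gap exceeds $L-\tau$. The last epoch therefore has law $a(L-\tau)\,U(d\tau)$.

Given $X=x$, the pairs $(B_j,T_j)$ are independent. With respect to $dB_j\otimes U(dT_j)$, each has density

$$
a\big(s(B_j-x_j)-T_j\big)=a\big(s(y_j-x_j)\big). \tag{6}
$$

By Bayes' rule the posterior is proportional to $k_{s,y}\,\pi$. If $x\in Q^d\setminus S$, then $x_j\ge b_j+1>y_j$ for some $j$, so $k_{s,y}(x)=0$. Hence $k_{s,y}\,\pi\propto k_{s,y}\,p$, which proves Lemma 1.

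The algorithm maintains $0\le T_j\le sB_j$ at each level $s$. Thus $0\le B_j-T_j/s<b_j+1$, which proves Proposition 1. ∎

### B. Stability of the marginal recovery

Fix $1\ge a_0\ge\dots\ge a_q\ge0$. For a probability vector $\nu$ on $Q$, define

$$
w^n=\big(a_{n-x}\nu(x)\big)_{x\le n},\qquad f_n=\sum_{x\le n}w^n_x,\qquad g_n=\sum_{x\le n}(n-x)\,w^n_x .
$$

Primes denote the same quantities for a second probability vector $\nu'$.

**Lemma 2.** *There are $C_q,\alpha>0$, depending only on $q$, with the following property. If $\nu$ and $\nu'$ both satisfy the constraints of (4) and $f'_\ell\ge f_\ell>0$, then*

$$
\big\|w^\ell/f_\ell-w'^\ell/f'_\ell\big\|_1\le C_q\,\eta^\alpha/f_\ell^2 .
$$

*Proof.* Put

$$
D=\sum_{n\le\ell}|g_nf'_n-g'_nf_n|,\qquad V=\big\|f'_\ell w^\ell-f_\ell w'^\ell\big\|_1 .
$$

We first show that $D=0$ implies $V=0$. It suffices to show by induction that $w^n$ and $w'^n$ are linearly dependent for all $n\le\ell$. This is trivial for $n=0$.

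For $x<n$ we have $w^n_x=(a_{n-x}/a_{n-1-x})\,w^{n-1}_x$, with the convention $0/0=0$. This uses monotonicity of $(a_i)$. By induction, the restrictions of $w^n$ and $w'^n$ to $x<n$ equal $cv$ and $c'v$ for some vector $v\ge0$.

If $v=0$, both vectors are supported at $n$ and are dependent. Otherwise $\Gamma=\sum_{x<n}(n-x)v_x$ is positive, and

$$
0=g_nf'_n-g'_nf_n=\Gamma\,\big(c\,w'^n_n-c'\,w^n_n\big).
$$

So $(c,w^n_n)$ and $(c',w'^n_n)$ are dependent, and hence so are $w^n$ and $w'^n$.

We now use the Łojasiewicz inequality [17, Cor. 2.6.7]: if $D,V\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and $V$ vanishes wherever $D$ does, then $V\le CD^\alpha$ for some $C,\alpha>0$. We apply it on the set of all $(\ell,a,\nu,\nu')$, which depends only on $q$.

The constraints of (4) say that $|g_n-(n-\widehat m_n)f_n|\le\eta$, and likewise with primes. Since $f_n,f'_n\le1$, we get $D\le2(q+1)\eta$. The distance in the lemma equals $V/(f_\ell f'_\ell)$, which gives the claim. ∎

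### C. Proof of Theorem 1

Let $C_0=U([0,1])$, which is finite. Restarting the process at its first epoch in an interval shows that $U$ gives mass at most $C_0$ to every interval of length one.

*Step 1: the last level.* For $s\ge1$ and any $L\ge0$, the last epoch $T$ in $[0,L]$ satisfies

$$
\Pr(L-T\ge s)\le C_0\sum_{k\ge0}a(s+k)\le\frac{C_0}{\rho(0)}\Pr(Z_1>s-1).
$$

Choose $\bar s\ge1$ so that the right side is at most $\varepsilon/(4d)$ and $U((0,\bar s])>0$. Markov's inequality allows $\bar s=O(d/\varepsilon)$. Log-concave densities have exponential tails and allow $\bar s=O(\log(d/\varepsilon))$.

With $L=\bar s(B_j-X_j)$ we have $y_j-X_j=(L-T_j)/\bar s$. So the process (2) has $\lfloor y(\bar s)\rfloor=X$ with probability at least $1-\varepsilon/4$.

*Step 2: the intermediate levels.* Define

$$
H(s)=\int_0^{q+1}U\big((0,su]\big)\,du .
$$

This function is nondecreasing and vanishes at $0$. It is continuous by dominated convergence, because $U$ has countably many atoms. Also $0<H(\bar s)=O(q^2\bar s)$. Put

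$$
N=\big\lceil8d^2(1+H(\bar s))^2/\varepsilon\big\rceil,\qquad\delta=H(\bar s)/N,
$$

and choose $0=s_0<s_1<\dots<s_N=\bar s$ with $H(s_i)=i\delta$.

Given $X$, the variable $B_j-X_j$ is uniform on a unit subinterval of $(0,q+1)$. The probability that $T_j$ changes between $s_i$ and $s_{i+1}$ is at most the expected number of epochs crossed. That number is at most $H(s_{i+1})-H(s_i)=\delta$.

Given $X$, these events are independent across $j$. The number $J$ of coordinates that change in one step therefore satisfies

$$
\mathbb E\,J(J-1)\le d^2\delta^2. \tag{7}
$$

Moreover, $T(s_1)=0$ except with probability $d\delta\le\varepsilon/8$.

*Step 3: one step with exact marginals.* Let $z=(B,T(s_i))$, and let $P(z,\cdot)$ be the conditional law of the next state of (2). This kernel maps the law of the state at $s_i$ to its law at $s_{i+1}$. Let $P_1$ be the part of $P(z,\cdot)$ on which exactly one coordinate changes.

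Let $W$ be the measure that gives weight $r_j(x)h_j(x)$ to each pair $(j,x)$ and then updates coordinate $j$ alone. Then $W\ge P_1$, and the total masses are

$$
|W|=\Lambda=\mathbb E[J\mid z],\qquad|P_1|=\Lambda-e(z),\qquad\text{where }e(z)=\mathbb E\big[J\,\mathbf 1\{J\ge2\}\mid z\big].
$$

With exact marginals, the algorithm uses the kernel $W/\max(1,\Lambda)+(1-\Lambda)_+\delta_z$. Since $\Pr(J=0\mid z)\ge(1-\Lambda)_+$, the mass it has in common with $P(z,\cdot)$ is at least

$$
\frac{\Lambda-e(z)}{\max(1,\Lambda)}+(1-\Lambda)_+\ge1-e(z).
$$

By (7), the expected total variation error of one step is at most $d^2\delta^2$. The sum over all steps is at most $Nd^2\delta^2\le\varepsilon/8$.

*Step 4: approximate marginals.* Replacing each $r_j$ by $\widehat r_j$ changes the kernel by at most $2\sum_j\|\widehat r_j-r_j\|_1$ in total variation.

Fix $j$, and let $\nu$ be the law of $X_j$ given the states of all other coordinates. The $n$th query has $n+u\le y_j$, so its likelihood vanishes outside $S$. As in Lemma 1, its posterior has $j$th marginal $w^n/f_n$ whenever $f_n>0$. Thus $\nu$ is feasible in (4), the constraint being trivial when $f_n=0$. Also $r_j=w^\ell/f_\ell$. Lemma 2 therefore applies to $\nu$ and the maximizer of (4).

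By (6), given the other coordinates, $(B_j,T_j)$ has density $f_\ell$ with respect to a measure of total mass at most $C_1=C_0(1+\bar s(q+1))$. Hence $\Pr(f_\ell\le\theta)\le C_1\theta$ for all $\theta>0$, and

$$
\mathbb E\|\widehat r_j-r_j\|_1\le\inf_{\theta>0}\big(2C_1\theta+C_q\eta^\alpha/\theta^2\big)\le(2C_1+C_q)\,\eta^{\alpha/3}.
$$

The total contribution is at most $2Nd(2C_1+C_q)\eta^{\alpha/3}$. Since $\bar s=O(d/\varepsilon)$, this is at most $\varepsilon/2$ when $\eta\le c\,(\varepsilon/d)^{18/\alpha}$.

*Step 5: conclusion.* Markov kernels do not increase total variation distance. The error of the final state is therefore at most the initial error plus the sum of the one-step errors, each averaged over the law of (2). Adding the readout error from Step 1 gives

$$
\varepsilon/8+\varepsilon/8+\varepsilon/2+\varepsilon/4=\varepsilon .
$$

The algorithm makes at most $Nd(q+1)$ queries, which is the stated bound. ∎

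### D. The shape of a non-monotone likelihood

Let $F=\{0,\dots,q-1\}$, and let $\mu$ be uniform on $F$. Consider a one-coordinate likelihood $k(x)=\rho(s(y-x))$ with $\mu(k)>0$. Put

$$
\kappa=k/\mu(k),\qquad\chi=\mu\big((\kappa-1)^2\big).
$$

Then $\kappa\le q$ on $F$ and $\chi\le q-1$.

**Lemma 3.** *Let $\rho$ be log-concave and not monotone. There is $q_0\ge4$ such that for each $q\ge q_0$ there are $c_0\in(0,1]$ and $s_*>0$ with the following property. If $\kappa(q)<c_0$, then*

- *for $s\le s_*$, the function $\kappa$ is nonincreasing on $F$;*
- *for $s>s_*$, we have $\chi\ge c_0$.*

*Proof.* Since $\rho$ is not monotone, there are $z_1<z_0<z_+$ with $\rho(z_1)>0$ and $\rho(z_0)<\rho(z_+)$. By log-concavity and integrability, there are $\sigma>0$ and $z_2$ such that for all $h>0$,

$$
\rho(z)\le e^{-\sigma h}\rho(z+h)\ \text{ if }z+h\le z_0,\qquad\rho(z+h)\le e^{-\sigma h}\rho(z)\ \text{ if }z\ge z_2. \tag{8}
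$$

Put $\Delta=z_0-z_1$ and $\vartheta=e^{-\sigma\Delta/4}$. Choose $q_0\ge4$ with $z_0+(q_0-3)\Delta/4\ge z_2$, and set

$$
s_*=\frac\Delta q,\qquad c_0=\min\Big\{\frac{\rho(z_1)}{\sup\rho},\ \frac{(1-\vartheta)^2}{4q}\Big\}.
$$

Write $z=s(y-q)$, so that $k(q-i)=\rho(z+is)$. If $z\ge z_1$, log-concavity gives $\rho(z)\ge\min\{\rho(z_1),\rho(z+is)\}\ge c_0\,\rho(z+is)$ for all $i\ge1$. Then $\kappa(q)\ge c_0$. So we may assume $z<z_1$.

If $s\le s_*$, all points $z+is$ with $i\le q$ lie below $z_0$. By (8), $\kappa$ is nonincreasing.

Now let $s>s_*$. We find $i,i'\in\{1,\dots,q\}$ with $\rho(z+is)\le\vartheta\,\rho(z+i's)$, using (8) in each case.

- If $s\le\Delta/4$, take $i=1$ and $i'=1+\lceil\Delta/(4s)\rceil$. Then $i's\le3\Delta/4<qs$, so $i'<q$ and $z+i's<z_0$.
- If $s>\Delta/4$ and $z+2s\le z_0$, take $i=1$ and $i'=2$.
- Otherwise $z+(q-1)s>z_2$. Take $i=q$ and $i'=q-1$.

Thus $\kappa(x)\le\vartheta\kappa(x')$ for some $x,x'\in F$. One of these two values differs from $1$ by at least $(1-\vartheta)/2$. Hence $\chi\ge c_0$. ∎

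### E. Proof of Theorem 2

*The instance.* Take $q$, $c_0$ and $s_*$ from Lemma 3, and set

$$
R=\frac{c_0}{16q},\qquad\beta=\frac R{16q},\qquad\gamma=\frac\beta3\log(1+c_0),\qquad K=\lceil e^{Rd}\rceil .
$$

Draw $K$ independent codewords from $\mu^{\otimes d}$. Let $\mathcal C$ be the set they form and $\omega$ their empirical distribution. Define

$$
p\propto\omega+\xi,\qquad\xi=e^{-\gamma d}\Big[\mu^{\otimes d}+(\mu+\delta_q)^{\otimes d}+\Big(\frac{\mu+\delta_0}2\Big)^{\otimes d}\Big].
$$

Each of the three product measures gives mass $1$ to $F^d=S\cap Q^d$. Therefore $\pi(\mathcal C)\ge1-3e^{-\gamma d}$.

*One query.* We construct an answer $\mathcal M^\circ_s(y)$ that does not depend on the codewords. For a small $c>0$, all large $d$ and every fixed query, it will be a valid $e^{-cd}$-accurate answer except with probability $e^{-2cd}$.

If some coordinate likelihood vanishes on all of $F$, every codeword has likelihood zero. The posterior mean under $\xi$ is then exact, and if it is undefined any fixed answer is valid.

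Otherwise define $\kappa_j$ and $\chi_j$ for each coordinate as in Appendix D, and put $\kappa(x)=\prod_j\kappa_j(x_j)$. Then $\mathbb E\,\omega(\kappa)=1$ and $\xi(\kappa)\ge e^{-\gamma d}$. There are three cases.

*Case 1: $\sum_j\chi_j\le Rd/2$.* For each $\varphi\in\{1,x_1/q,\dots,x_d/q\}$,

$$
\operatorname{Var}\omega(\kappa\varphi)\le\frac1K\prod_j(1+\chi_j)\le e^{-Rd/2}.
$$

By Chebyshev's inequality, all these averages are within $e^{-Rd/8}$ of their expectations, except with probability $(d+1)e^{-Rd/4}$.

Let $\mathcal M^\circ$ be the posterior mean under $\mu^{\otimes d}+\xi$. Its normalizing constant is at least $1$. So for large $d$ it differs from $\mathcal M$ by at most $4q\,e^{-Rd/8}$ on this event. This case also covers a query at $t=0$, whose likelihood is constant.

In the other two cases, let $\mathcal M^\circ$ be the posterior mean under $\xi$. Then

$$
\|\mathcal M-\mathcal M^\circ\|_\infty\le q\,\omega(\kappa)/\xi(\kappa). \tag{9}
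$$

*Case 2: $\sum_j\chi_j\ge c_0d/2$.* Since $\kappa_j\le q$ on $F$,

$$
\mu(\sqrt{\kappa_j})=1-\tfrac12\,\mu\big((\sqrt{\kappa_j}-1)^2\big)\le1-\frac{\chi_j}{8q}.
$$

Subadditivity of the square root gives $\mathbb E\sqrt{\omega(\kappa)}\le\sqrt K\,e^{-Rd}\le2e^{-Rd/2}$. Hence $\omega(\kappa)\le e^{-Rd/2}$ except with probability $2e^{-Rd/4}$. Since $\gamma\le R/4$, the bound (9) is then at most $q\,e^{-\gamma d}$.

*Case 3: $Rd/2<\sum_j\chi_j<c_0d/2$.* We claim that $\xi(\kappa)\ge e^{2\gamma d}$. Let $I=\{j:\kappa_j(q)\ge c_0\}$. If $|I|\ge\beta d$, the second background component gives

$$
(\mu+\delta_q)^{\otimes d}(\kappa)=\prod_j\big(1+\kappa_j(q)\big)\ge(1+c_0)^{\beta d}=e^{3\gamma d}.
$$

Suppose instead that $|I|<\beta d$. If $s>s_*$, Lemma 3 gives $\sum_j\chi_j\ge c_0(1-\beta)d$, which is excluded in this case. So $s\le s_*$, and $\kappa_j$ is nonincreasing on $F$ for every $j\notin I$. For these $j$ we have $\kappa_j(0)\ge\mu(\kappa_j^2)=1+\chi_j$, and therefore

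$$
\log\frac{1+\kappa_j(0)}2\ge\log\Big(1+\frac{\chi_j}2\Big)\ge\frac{\chi_j}{2q}.
$$

For $j\in I$ the left side is at least $-\log2$. The third background component thus gives

$$
\log\Big[\Big(\frac{\mu+\delta_0}2\Big)^{\otimes d}(\kappa)\Big]\ge\frac{Rd/2-\beta qd}{2q}-\beta d\log2=\Big(\frac72-\log2\Big)\beta d\ge3\gamma d .
$$

This proves the claim. By Markov's inequality, $\omega(\kappa)\le e^{\gamma d}$ except with probability $e^{-\gamma d}$. The bound (9) is again at most $q\,e^{-\gamma d}$.

In all cases, $c=\gamma/4$ has the required property for large $d$.

*Adaptive queries.* Let the model return $\mathcal M^\circ$ whenever that is a valid $e^{-cd}$-accurate answer, and $\mathcal M$ otherwise.

Run the algorithm against $\mathcal M^\circ$. The queries and output of this run are independent of the codewords. By a union bound over at most $e^{cd}$ queries, the run against the model is identical except with probability $e^{-cd}$.

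A fixed real number is at distance less than $1/2$ from a uniform element of $F$ with probability at most $1/q\le1/4$. By Hoeffding's inequality, an independent output is that close to some codeword in at least $d/2$ coordinates with probability at most $Ke^{-d/8}\le e^{-cd}$.

So assertion 2 holds on average over the codewords, and hence for some fixed choice of them. Assertion 1 holds for every choice when $d$ is large. ∎

### F. Proof of Corollary 1

Log-concave densities are bounded and have finite mean. Theorems 1 and 2 therefore give the first assertion.

Lower bounds become upper bounds when the data and the source are both reflected. Reflection changes only the convention at the endpoints of the support. Lemma 3 does not use that convention, and in the proof of Theorem 1 those endpoints are met with probability zero. Finally, a density and its reflection are both monotone exactly when the density is constant on an interval. ∎

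### G. Proof of Theorem 3

*Identity (5).* As a function of $x$, the likelihood at $(s,y)$ is proportional to

$$
\exp\Big(s^2y'\cdot x'-\tfrac12s^2\|x'\|^2+s\sum_jx''_j\Big)\,\mathbf 1\{x''\le y''\}. \tag{10}
$$

Multiplying by $e^{-g\cdot x'}\mathbf 1\{x''\le b\}$ gives (10) at the point $(y'-g/s^2,\ y''\wedge b)$.

*Existence.* For $X\sim\pi$, the laws of $tX+(1-t)Z$ solve the continuity equation with the stated velocity. This velocity is a conditional expectation of $X-Z$, so it is square integrable.

We use the superposition principle [18, Thm. 8.2.1]: a narrowly continuous solution of the continuity equation with a square-integrable Borel velocity is the family of time marginals of a random absolutely continuous solution of the ODE. That random solution starts from the source law and ends with law $\pi$. It remains to show that almost every one of its trajectories is the only solution with its initial value.

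*Uniqueness near $t=0$.* Almost surely $x_0''>0$. For $(t,x)$ near $(0,x_0)$, the indicator in (10) equals $1$ on the support of $\pi$. Since $s^2y'=tx'_t/(1-t)^2$, the velocity is smooth there. So the solution is unique for a short time.

*Uniqueness for $t>0$.* In the variables $(s,y)$ the ODE reads

$$
\frac{dy}{ds}=\frac{\mathcal M^\pi_s(y)-y}{s}.
$$

By (10), $y''$ is nonincreasing along every solution. At each rational $s$, the random trajectory has the law of $X+Z/s$. So almost surely $\pi(x''<y''(s))>0$, with strict inequality in every coordinate. By monotonicity this holds for all $s>0$.

Suppose such a trajectory $y$ agrees with another solution $\tilde y$ up to $s_0>0$. Put $w=y''(s_0)$, and choose $\zeta>0$ with $\pi(x''\le w-2\zeta\mathbf 1)>0$. Near $(s_0,y(s_0))$, the exponential factor in (10) is bounded above and below on the support of $\pi$. Hence there are constants $c_1,C>0$ such that, for all small $h$, the following hold on $[s_0,s_0+h]$:

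- every coordinate of $y''$ and of $\tilde y''$ decreases at a speed between $c_1$ and $C$;
- $\|\mathcal M^\pi_s(y)-\mathcal M^\pi_s(\tilde y)\|_\infty\le C\|y-\tilde y\|_\infty+C\,\pi(A_s)$, where $A_s$ is the symmetric difference of $\{x''\le y''(s)\}$ and $\{x''\le\tilde y''(s)\}$.

Let $D$ be the maximum of $\|y-\tilde y\|_\infty$ on this interval. By the lower bound on the speed, a fixed point $x$ leaves the two orthants at times that differ by at most $D/c_1$. So it belongs to $A_s$ for a set of times of length at most $D/c_1$. Moreover, for $s>s_0$ the set $A_s$ is contained in

$$
O_h=\{x''<w\}\setminus\{x''\le w-Ch\mathbf 1\}.
$$

Integrating the ODE and applying Fubini's theorem gives

$$
D\le C'\big(h+\pi(O_h)\big)D,
$$

with $C'$ independent of $h$. The sets $O_h$ decrease to the empty set as $h\downarrow0$, so $D=0$ for small $h$. The two solutions therefore agree for all $t<1$, and at $t=1$ by continuity. This proves (a).

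*The converse.* Take $s=1$, $y=0$ and $S=\{x_1\le-u\}$, with $u$ in the interior of the support of $\rho$. Apply the hypothesis to distributions on two points, one of which has $\mathbf 1_Sk_{1,0}>0$. The mean of a two-point posterior determines its weights, so $k_{\tilde s,\tilde y}$ is a positive multiple of $\mathbf 1_Sk_{1,0}$.

Normalize both functions to probability densities in $x$. Comparing the variances of the second coordinate gives $\tilde s=1$. Comparing the first coordinate shows that $Z_1$ conditioned on $Z_1\ge u$ is a translate of $Z_1$.

The support of $\rho$ thus has a finite left endpoint $z_-$. For every such $u$, the variable $Z_1-u$ conditioned on $Z_1\ge u$ has the law of $Z_1-z_-$. This is the memoryless property, so $Z_1-z_-$ is exponential. ∎
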